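# NECESSARY AND SUFFICIENT MOMENT CONDITIONS FOR RATES OF WINDOW ESTIMATES BELOW THE LIPSCHITZ RATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let \(X\) have any distribution on \(\mathbb R^d\), let \(E\Theta^2<\infty\), and let \(0<s<1\). With bandwidths \(b_n=cn^{-\alpha}\), the window estimate of \(E[\Theta|X]\) has mean squared error \(O(b_n^{2s})\) if and only if two conditions hold: the mean squared increment of the regression function over windows of radius \(b\) is \(O(b^{2s})\), and an explicit sampling term is \(O(b_n^{2s})\). For bounded noisy data with a design density, the same moment condition decides whether any data-driven bandwidth attains the rate \(n^{-2s/(2s+d)}\), provided the bandwidth is multiplied by an independent random factor near one. The condition is not necessary if this factor is omitted, or if \(s=1\).

**INTRODUCTION**

Spiegelman (1977) bounded the risk of a window estimate by a moment of the increments of the regression function and a sampling term. He argued from this that moments, more than smoothness, determine the rate of convergence. An upper bound supports only half of that assertion, since the estimate might converge quickly while the moment is large. The other half is proved here. For every distribution, and for rates slower by a power than the Lipschitz rate, the moment condition is necessary when the bandwidths decrease regularly.

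Window estimates are consistent for every distribution (Spiegelman and Sacks (1980), Devroye and Wagner (1980)). The distribution-free theory of their rates gives sufficient conditions and lower bounds over classes; see Györfi, Kohler, Krzyżak and Walk (2002) and Kohler, Krzyżak and Walk (2009). Sufficient conditions adapted to an arbitrary design were found for other estimates by Binev et al. (2005) and by Hanneke, Kontorovich and Kornowski (2023). Converse theorems are known under Lebesgue measure, where a window average is a convolution and the answer is a Besov space; see Kerkyacharian and Picard (1993) and Dai et al. (2016). No converse for an arbitrary design seems to have been available.

The difficulty is that, under an arbitrary design, window averaging need not smooth at all. A slight movement of the window may admit a large mass. Theorem 4 shows that a well-placed bandwidth can exploit this and gain a power of \(n\). Lemma 1 shows that this cannot happen at many neighboring bandwidths together.

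Theorem 1 is the resulting characterization. Theorem 2 shows that, when the moment has a definite order, Spiegelman's bound has the true order of the risk at most bandwidths. Theorem 3 treats other kernels and data-driven bandwidths.

**GENERAL FRAMEWORK**

Let \((\Theta,X),(\Theta_1,X_1),\dots,(\Theta_n,X_n)\) be independent and identically distributed, with \(E\Theta^2<\infty\). Let \(\mu\) be the law of \(X\) on \(\mathbb R^d\), let \(f(x)=E[\Theta|X=x]\), and let \(\|\cdot\|\) be the norm of \(L^2(\mu)\). Sets of \(\mu\)-measure zero are ignored.

A *kernel* is a nonincreasing function \(k:[0,\infty)\to[0,1]\) which vanishes on \([1,\infty)\) and is positive and Lipschitz on \([0,1/2]\). The triangular, Epanechnikov and biweight kernels qualify. The *window* is \(k=I_{[0,1)}\). Put \(W_i=k(|X_i-x|/b)\) and, with \(0/0=0\),
\[
\delta_{n,b}(x)=\frac{\sum_i\Theta_iW_i}{\sum_iW_i},\qquad L_n(b)=\|\delta_{n,b}-f\|^2,\qquad R_n(b)=EL_n(b).
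\]
For \(\tau\ge0\) define
\[
p_b(x)=\int k(|x-y|/b)\,\mu(dy),\qquad A_b^\tau f(x)=\frac{\int k(|x-y|/b)f(y)\,\mu(dy)}{p_b(x)\vee\tau},
\]
and write \(A_b=A_b^0\).

The next two quantities are always formed with the window. Let \(\sigma_b^2(x)\) be the variance of \(\Theta_1\) given \(|X_1-x|<b\). Set
\[
M(b)=\int E\big[(f(X_1)-f(x))^2\,\big|\,|X_1-x|<b\big]\,\mu(dx),
\]
\[
V_n(b)=\int\Big\{\sigma_b^2\min\Big(np_b,\frac1{np_b}\Big)+f^2(1-p_b)^n\Big\}\,d\mu .
\]
The moment \(M\) is the one produced by the proof of Spiegelman's lemma, in which one conditions on \(X\) and then averages. Up to normalization, analysts know it as the approximate energy of Korevaar and Schoen (1993). Appendix 1 gives his lemma, for the window, in the form
\[
\tfrac14V_n(b)\le R_n(b)\le\|f-A_bf\|^2+2V_n(b)\le M(b)+2V_n(b).\tag{1}
\]

A *rate function* is a positive nondecreasing \(\varphi\) on \((0,\infty)\) such that \(\varphi(b)/b^s\) is nonincreasing for some \(s\in(0,1)\). Powers and logarithmic rates are both covered. Order relations in \(b\) refer to \(b\to0\).

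One auxiliary moment is needed. For a Borel set \(S\) let \(\operatorname{osc}(g,S)^2=\inf_c\int_S(g-c)^2d\mu\), and put
\[
\omega(g,r)^2=\sup\sum_i\operatorname{osc}(g,S_i)^2,\qquad\omega(r)=\omega(f,r).
\]
The supremum is over countable disjoint families of Borel sets of diameter at most \(r\). Thus \(\omega(\cdot,r)\) is a seminorm and \(\omega(g,r)\le\|g\|\).

Given \(b\), divide \(\mathbb R^d\) into a grid of cubes \(Q\) of diameter \(b/2\). Let \(Q^*\) be the set of points within \(3b\) of \(Q\), and let \(c_Q\) be the mean of \(f\) over \(Q^*\). The sets \(Q^*\) have diameter less than \(7b\) and fall into boundedly many disjoint families. Hence
\[
\sum_Q\operatorname{osc}(f,Q^*)^2\le C\omega(7b)^2.\tag{2}
\]
Here and in Lemma 1, \(C\) depends only on \(d\) and \(k\). Later constants may also depend on the distribution.

For \(x\in Q\) and \(t\ge b\) one has
\[
p_t(x)\ge k(1/2)\,\mu(Q).\tag{3}
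\]
The weighted mean of \((f-c_Q)^2\) about \(x\), at bandwidth \(b\), is therefore at most \(C\operatorname{osc}(f,Q^*)^2/\mu(Q)\). Also \(\int_Q(f-c_Q)^2d\mu\le\operatorname{osc}(f,Q^*)^2\). Summing over \(Q\) gives, for every kernel,
\[
M(b)+\|f-A_bf\|^2\le C\omega(7b)^2.\tag{4}
\]
If \(X\) is bounded, (3) also gives \(\int p_b^{-1}d\mu=O(b^{-d})\). If \(\Theta\) is bounded as well, then \(V_n(b)=O(1/(nb^d))\).

**STATEMENT AND PROOFS OF THE LEMMAS AND THEOREMS**

**Lemma 1.** Let \(N\ge2\), \(r>0\) and \(\tau\ge0\). Let \(t_1<\dots<t_N\) lie in \([b,2b]\), with \(t_{j+1}-t_j\ge8r\). Then for every kernel and every distribution,
\[
\omega(r)\le\max_j\|f-A^\tau_{t_j}f\|+\frac CN\Big\{\omega(7b)+\|fI_{\{p_{t_1}<\tau\}}\|\Big\}.
\]

Amplification: A window about \(x\) is contained in the next larger window about any nearby point. The changes in the \(N\) averages therefore telescope, and their mean varies little. Randomizing a radius to gain regularity is a familiar device in metric geometry; see Lee and Naor (2005). The point here is that no ratio of masses of balls enters the constant. The floor \(\tau\) will account for empty windows.

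Proof: Let \(\lambda\) be a Lipschitz constant of \(\log k\) on \([0,1/2]\). For the window one may take \(\lambda=0\). Put
\[
e_j=e^{\lambda jr/b},\qquad w_j(x,y)=e_jk(|x-y|/t_j),\qquad m_j(x)=e_j\,(p_{t_j}(x)\vee\tau).
\]
Since \(8r(N-1)\le b\), one has \(r\le b/8\) and \(1\le e_j\le e^\lambda\).

The first step is to show that
\[
w_j(x,y)\le w_{j+1}(x',y)\qquad\text{whenever }|x-x'|\le r.\tag{5}
\]
Let \(\rho=|x-y|\). If \(\rho\ge t_j/8\), then \((\rho+r)/t_{j+1}\le\rho/t_j\), and (5) follows from the monotonicity of \(k\). Otherwise \((\rho+r)/t_{j+1}\le\rho/t_j+r/b\le1/4\). In that case \(k(|x'-y|/t_{j+1})\ge e^{-\lambda r/b}k(\rho/t_j)\), which is again (5). It follows also that \(m_j(x)\le m_{j+1}(x')\).

Fix \(x,x'\) with \(|x-x'|\le r\), labelled so that \(p_{t_1}(x)\le p_{t_1}(x')\). Define
\[
\Delta(y)=\sum_{j=1}^N\Big(\frac{w_j(x,y)}{m_j(x)}-\frac{w_j(x',y)}{m_j(x')}\Big).
\]
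The second step is the bound
\[
\|\Delta\|^2\le C/p_{t_1}(x),\tag{6}
\]
which does not involve \(N\).

Let \(m_j^-\le m_j^+\) be the numbers \(m_j(x),m_j(x')\) in increasing order, and let \(w_j^-,w_j^+\) be the corresponding weight functions. Then
\[
|\Delta|\le\sum_j\frac{|w_j^+-w_j^-|}{m_j^+}+\sum_jw_j^-\Big(\frac1{m_j^-}-\frac1{m_j^+}\Big).\tag{7}
\]
Put \(u_j=w_j^+\vee w_j^-\), \(u_0=0\), and \(s_j=\int u_jd\mu\), so that \(s_j\le2m_j^+\). By (5), \(|w_j^+-w_j^-|\le u_j-u_{j-1}\), and these differences add up to at most \(e^\lambda\). By the Cauchy-Schwarz inequality, the squared norm of the first sum in (7) is at most
\[
4e^\lambda\sum_j\frac{s_j-s_{j-1}}{s_j^2}\le4e^\lambda\Big\{\frac1{s_1}+\sum_{j\ge2}\Big(\frac1{s_{j-1}}-\frac1{s_j}\Big)\Big\}\le\frac{8e^\lambda}{s_1}.
\]
Next, \(\|w_j^-\|^2\le e^\lambda m_j^-\) and \(m_j^+\le m_{j+1}^-\). So the norm of the second sum is at most
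\[
2e^{\lambda/2}\sum_j\big((m_j^-)^{-1/2}-(m_j^+)^{-1/2}\big)\le2e^{\lambda/2}(m_1^-)^{-1/2}.
\]
Both \(s_1\) and \(m_1^-\) are at least \(p_{t_1}(x)\). This proves (6).

The third step is to bound \(\int\Delta\,d\mu\). If \(p_{t_1}(x)\ge\tau\), all the normalized weights integrate to one, and \(\int\Delta\,d\mu=0\). Otherwise \(\tau>0\), and the integral of \(w_j(z,\cdot)/m_j(z)\) is \(\chi_j(z)/e_j\), where
\[
\chi_j(z)=\min\Big(e_j,\ \tau^{-1}\!\int w_j(z,y)\,\mu(dy)\Big).
\]
By (5), \(\chi_j(x)\vee\chi_j(x')\le\chi_{j+1}(x)\wedge\chi_{j+1}(x')\). Thus \(\sum_j|\chi_j(x)-\chi_j(x')|\le e^\lambda\), and in all cases
\[
\Big|\int\Delta\,d\mu\Big|\le e^\lambda I_{\{p_{t_1}(x)<\tau\}}.\tag{8}
\]

Finally let \(g=N^{-1}\sum_jA^\tau_{t_j}f\). If \(x\in Q\), then \(\Delta\) vanishes outside \(Q^*\), and
\[
N(g(x)-g(x'))=\int_{Q^*}\Delta\,(f-c_Q)\,d\mu+c_Q\int\Delta\,d\mu .
\]
Define \(H\) on each cube \(Q\) by
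\[
H=\frac{\operatorname{osc}(f,Q^*)^2}{\mu(Q)}+(f-c_Q)^2+f^2I_{\{p_{t_1}<\tau\}}.
\]
From (3), (6), (8) and \(|c_Q|\le|f(x)-c_Q|+|f(x)|\) one obtains
\[
(g(x)-g(x'))^2\le CN^{-2}\big(H(x)+H(x')\big).
\]
This inequality is symmetric, so the labelling of \(x,x'\) no longer matters. For a set \(S\) of positive measure and diameter at most \(r\),
\[
\operatorname{osc}(g,S)^2=\frac1{2\mu(S)}\int_S\int_S(g(x)-g(x'))^2\,\mu(dx)\mu(dx')\le CN^{-2}\int_SH\,d\mu .
\]
Hence \(\omega(g,r)^2\le CN^{-2}\int H\,d\mu\). The lemma now follows from (2) and \(\omega(r)\le\|f-g\|+\omega(g,r)\). Q.E.D.

Part (a) of the next lemma is a version of the iteration of Berens and Lorentz (1972).

**Lemma 2.** Let \(\varphi\) be a rate function.

(a) Suppose there is a constant \(C_0\) with the following property. For every large \(\Lambda\) there is a constant \(D\) such that, for every sufficiently small \(r\), some \(b\ge\Lambda r\) satisfies
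\[
\omega(r)\le D\varphi(r)+C_0\,\frac rb\,\omega(7b).\tag{9}
\]
Then \(\omega=O(\varphi)\).

(b) \(M=O(\varphi^2)\) if and only if \(\omega=O(\varphi)\).

Proof: (a) Let \(T(r)=\sup_{t\ge r}\omega(t)/\varphi(t)\). This is finite because \(\omega\le\|f\|\). Choose \(\Lambda\) with \(7C_0\Lambda^{s-1}\le1/2\). Since \(\varphi(7b)\le(7b/r)^s\varphi(r)\), inequality (9) gives \(\omega(r)/\varphi(r)\le D+T(r)/2\) for all \(r\) below some \(r_0\). Taking suprema,
\[
T(r)\le\max\{T(r_0),\ D+T(r)/2\}.
\]
So \(T\) is bounded.

(b) One direction is (4). For the other, apply Lemma 1 to the window, with \(\tau=0\), a fixed \(N\ge\Lambda\), \(b=8Nr\) and \(t_j=b+8jr\). By Jensen's inequality, \(\|f-A_{t_j}f\|^2\le M(t_j)=O(\varphi(r)^2)\). Since \(1/N=8r/b\), this gives (9). Q.E.D.

Call the bandwidths \(b_n\) *regular* if they are nonincreasing, \(b_{n+1}/b_n\to1\), and \(b_{\ell n}\le b_n/2\) for some integer \(\ell\) and all large \(n\). The sequences \(cn^{-\alpha}\), with \(c,\alpha>0\), are regular.

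**Theorem 1.** Let \((\Theta,X)\) have any distribution with \(E\Theta^2<\infty\). Let \(b_n\) be regular and let \(\varphi\) be a rate function. The window estimate satisfies
\[
R_n(b_n)=O(\varphi(b_n)^2)
\]
if and only if
\[
M(b)=O(\varphi(b)^2)\qquad\text{and}\qquad V_n(b_n)=O(\varphi(b_n)^2).
\]
In particular, let \(X\) and \(\Theta\) be bounded, \(0<s<1\), and \(b_n=n^{-1/(2s+d)}\). Then the risk is \(O(n^{-2s/(2s+d)})\) if and only if \(M(b)=O(b^{2s})\).

Proof: By (1), the two conditions are sufficient and the second is necessary. It remains to derive the first from the risk bound.

Suppose that \(1/(2\ell n)\le\tau\le1/(2n)\). Put \(q=(1-p_t)^n\) and \(\theta=\min(1,p_t/\tau)\). Then \(A_t^\tau f=\theta A_tf\), so by convexity
\[
(f-A_t^\tau f)^2\le\theta(f-A_tf)^2+(1-\theta)f^2 .
\]
Now \(1-q\ge\frac12\min(1,np_t)\ge\theta/(4\ell)\). Where \(p_t<\tau\) one has \(q\ge1-np_t\ge1/2\), and elsewhere \(\theta=1\). The exact risk formula (12) of Appendix 1 therefore yields
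\[
\|f-A_t^\tau f\|^2\le4\ell R_n(t),\qquad\|fI_{\{p_t<\tau\}}\|^2\le2R_n(t).\tag{10}
\]

Given \(\Lambda\), fix an integer \(N\ge\Lambda\vee2\) and put \(b=16Nr\). Divide \([b,2b)\) into \(2N\) intervals of length \(8r\). When \(r\) is small, each contains some \(b_n\), because \(b_n\to0\) and \(b_{n+1}/b_n\to1\). Choose \(t_j=b_{n_j}\) from every second interval, in increasing order. Then \(n_1>\dots>n_N\). Also \(n_1<\ell n_N\), since \(b_{\ell n_N}\le t_N/2<t_1\).

Thus (10) applies to every pair \((n_j,t_j)\) with the single floor \(\tau=1/(2n_1)\). By hypothesis \(R_{n_j}(t_j)=O(\varphi(2b)^2)=O(\varphi(r)^2)\). Since \(1/N=16r/b\), Lemma 1 gives (9) with \(C_0\) independent of \(\Lambda\). Lemma 2 completes the proof. Q.E.D.

When \(M\) has a definite order, (1) can be reversed at every sample size.

**Theorem 2.** Let \(E\Theta^2<\infty\). Suppose that, for some rate function \(\varphi\), the ratio \(M(b)/\varphi(b)^2\) is bounded away from \(0\) and \(\infty\) as \(b\to0\). For each \(\eta>0\) there are \(c,b_0>0\) such that, for all \(n\) and all \(b<b_0\), the window estimate satisfies
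\[
c\,\{M(t)+V_n(t)\}\le R_n(t)\le2\{M(t)+V_n(t)\}
\]
for all \(t\in[b,2b]\) outside a set of Lebesgue measure at most \(\eta b\).

Proof: By (1), it is enough to find \(\varepsilon\in(0,1)\) such that the set
\[
G=\{t\in[b,2b]:R_n(t)\le\varepsilon^2\varphi(b)^2\}
\]
has measure at most \(\eta b\) for all \(n\) and all small \(b\).

Suppose its measure is larger, and let \(r=\zeta b\) with \(\zeta\le\eta/32\). A maximal \(8r\)-separated subset of \(G\) has \(N\ge\eta/(16\zeta)\) points. Apply Lemma 1 to these points with \(\tau=1/(2n)\). By (10) with \(\ell=1\), and Lemma 2(b),
\[
\omega(r)\le(2\varepsilon+C\zeta/\eta)\,\varphi(b).
\]
On the other hand, (4) gives
\[
\omega(r)\ge c_1M(r/7)^{1/2}\ge c_2\zeta^s\varphi(b).
\]
Since \(s<1\), the two inequalities conflict if \(\zeta\), and then \(\varepsilon\), are small enough. Neither choice depends on \(n\) or \(b\). Q.E.D.

The bandwidth is now allowed to be chosen in any manner, even with knowledge of the distribution.

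**Theorem 3.** Let \(X\) be bounded and have a density. Let \(\Theta\) be bounded and not almost surely a function of \(X\). Fix a kernel, \(0<s<1\) and \(0<\eta\le1\). Put \(h_n=n^{-1/(2s+d)}\), and let \(U\) be uniform on \([1,1+\eta]\) and independent of the data. The following are equivalent.

(i) \(M(b)=O(b^{2s})\).

(ii) \(\sup_{h_n\le t\le2h_n}R_n(t)=O(n^{-2s/(2s+d)})\).

(iii) There are positive measurable functions \(\hat b_n\) of the data such that \(L_n(U\hat b_n)=O_P(n^{-2s/(2s+d)})\).

The density may vanish or be unbounded. Since (i) does not involve the kernel, all kernels attain the rate for the same distributions.

Proof: Appendix 1 shows that, for all \(t>0\),
\[
E\|\delta_{n,t}-A_tf\|^2\le C(1+t^{-d})/n.\tag{11}
\]
Together with Lemma 2(b) and (4), this shows that (i) implies (ii). The choice \(\hat b_n=h_n\) shows that (ii) implies (iii).

Assume (iii). One may suppose that \(f\) is not constant. Write \(h=h_n\), so that \(1/(nh^d)=h^{2s}\). Call \(\int_Gdt/t\) the *size* of a set \(G\) of bandwidths.

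Choose \(D_1\) so that \(P[L_n(U\hat b_n)\le D_1h^{2s}]\ge3/4\) for large \(n\), and let \(G_n=\{t:L_n(t)\le D_1h^{2s}\}\). With probability at least \(1/2\), the conditional probability that \(U\hat b_n\in G_n\), given the data, is at least \(1/2\). In that event \(G_n\cap[\hat b_n,2\hat b_n]\) has size at least \(\eta/4\). Three ranges of \(t\) are examined.

First let \(t\ge n\). Since \(X\) is bounded and \(k\) is positive and Lipschitz near zero, \(\delta_{n,t}\) is within \(O(1/n)\) of the sample mean on the support of \(\mu\). As \(f\) is not constant, \(G_n\) contains no such \(t\) when \(n\) is large.

Next let \(t\le\varepsilon h\), where \(\varepsilon\) is so small that \(c\varepsilon^{-d}>D_1\) for the constant \(c\) of Appendix 2. By that appendix, for large \(n\), the expected size of this part of \(G_n\) is at most \(C\sqrt n\,(\log n)\exp(-ch^{-d})\). This tends to zero.

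Last let \(\varepsilon h<t<n\). By (11) and Markov's inequality, the set of such \(t\) with \(\|\delta_{n,t}-A_tf\|^2>D_2h^{2s}\) has expected size at most \(C\varepsilon^{-d}/D_2\).

Take \(D_2\) large. For large \(n\), with probability greater than \(1/2\), the last two sets together have size at most \(\eta/8\). Some outcome has both this property and the earlier one. So for every large \(n\) there are a number \(b\ge\varepsilon h_n/2\) and a subset of \([b,2b]\), of Lebesgue measure at least \(\eta b/8\), on which
\[
\|f-A_tf\|\le(D_1^{1/2}+D_2^{1/2})\,h_n^s .
\]
This statement no longer involves the data.

Given \(\Lambda\ge256/\eta\) and a small \(r\), take the largest \(n\) with \(\varepsilon h_n/2\ge\Lambda r\). Then \(b\ge\Lambda r\) and \(h_n\le4\Lambda r/\varepsilon\). The set just found contains \(N\ge\eta b/(128r)\) points that are \(8r\)-separated. Lemma 1 with \(\tau=0\) gives (9), with \(\varphi(r)=r^s\) and \(C_0=128C/\eta\). Lemma 2 gives (i). Q.E.D.

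The factor \(U\) cannot be removed from Theorem 3, and Theorem 1 does not extend to arbitrary decreasing bandwidths.

**Theorem 4.** Let \(d=1\) and \(0<s<1\). There are a distribution satisfying the hypotheses of Theorem 3 and nonrandom bandwidths \(b_n\downarrow0\), with \(b_n\ge h_n\), such that the window estimate has
\[
R_n(b_n)=O(n^{-2s/(2s+1)}),
\]
although \(M(b)\) is not \(O(b^{2s'})\) for any \(s'>s/3\).

Proof: Let \(\beta_1=2^{-6}\) and \(\beta_{i+1}=\beta_i^{\,i+1}\). Put \(a_i=\beta_i^{2s}\) and \(\gamma_i=(a_i^2a_{i+1})^{1/3}\le a_i\).

Writing \(r=\beta_{i+1}\), let block \(i\) consist of four intervals of length \(r/4\), centered at
\[
2^{-i},\qquad2^{-i}+\beta_i-r,\qquad2^{-i}+\beta_i+r,\qquad2^{-i}+2\beta_i .
\]
Spread masses \(a_i,\gamma_i,\gamma_i,a_i\) uniformly over these intervals, and normalize the total over all blocks to one. Let \(f=0\) on the first two intervals of each block and \(f=1\) on the last two. Let \(\Theta\) be \(f(X)\) plus an independent random sign. Block \(i\) is at distance more than \(\beta_i\) from every other block.

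Consider the bandwidth \(\beta_i\).

- In an earlier block, a window meets only its own interval, so there is no bias.
- A window centered in an outer interval of block \(i\) meets only that interval and its neighbor. Again there is no bias.
- A window centered in an inner interval of block \(i\) covers both inner intervals and the nearer outer one, and misses the other. The bias is at most \(\gamma_i/a_i\).
- The later blocks have total mass \(O(a_{i+1})\), and the bias there is at most one.

Therefore
\[
\|f-A_{\beta_i}f\|^2\le C(\gamma_i^3/a_i^2+a_{i+1})=2C\beta_{i+1}^{2s}.
\]
Take \(b_n=\beta_i\) when \(\beta_{i+1}<h_n\le\beta_i\), and \(b_n=1\) when \(h_n>\beta_1\). By (11), the risk is \(O(h_n^{2s})\).

A window of radius \(3r\) centered in an inner interval of block \(i\) covers exactly the two inner intervals. Hence \(M(3r)\ge c\gamma_i=r^{2s/3+o(1)}\) as \(i\to\infty\). Q.E.D.

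**Examples:**

**Example 1.** Let \(f=I_{(0,1]}\), let \(\Theta\) be bounded, and let \(X\) have density proportional to \(|x|^{a-1}\) on \([-1,1]\), where \(0<a<2\). By scaling, \(M(b)\) is a positive multiple of \(b^a\) for \(b\le1/2\). By Theorem 1, for \(0<s<1\), the bandwidth \(n^{-1/(2s+1)}\) gives risk \(O(n^{-2s/(2s+1)})\) exactly when \(s\le a/2\). One discontinuous function thus has every exponent in \((0,1)\), according to the design.

**Example 2.** Let \(X\) be uniform on \([-1,1]\), let \(\Theta\) be bounded, and let \(f(x)=|x|^{1/2}\). The bias is \(O(b^{1/2})\) for \(|x|\le2b\), is \(O(b^2|x|^{-3/2})\) for \(2b<|x|<1-b\), and is \(O(b)\) near the ends. So \(\|f-A_bf\|^2=O(b^2)\), and (1) gives \(R_n(b_n)=O(b_n^2)\) for \(b_n=n^{-1/3}\). However,
\[
M(b)\ge cb^2\int_{2b}^{1/2}\frac{dx}x ,
\]
which is not \(O(b^2)\). Thus Theorem 1 fails for \(\varphi(b)=b\).

**COMMENT**

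The lemmas and the general assertions of Theorems 1 and 2 use the geometry of \(\mathbb R^d\) only through the triangle inequality and (2). They therefore hold in any separable metric space in which each ball can be covered by boundedly many balls of half its radius. One replaces the cubes by the Voronoi cells of a maximal \(b/4\)-separated set. No doubling property of \(\mu\) is required.

Bandwidths that are merely comparable to \(n^{-\alpha}\), such as dyadic ones, are not covered by Theorem 1. Whether the theorem holds for them for every \(s<1\) is not decided here.

**CONCLUSIONS**

For exponents below one and regular bandwidths, the moment \(M\) and the sampling term \(V_n\) decide which rates a window estimate attains, whatever the distribution. For bounded noisy data with a design density, a rate \(n^{-2s/(2s+d)}\) with \(s<1\) that the moment does not allow can occur only at bandwidths that fail under a small random perturbation.

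**Appendix 1. The risk formula and the sampling error**

For the window, fix \(x\) and write \(p=p_b(x)\) and \(q=(1-p)^n\). The number \(Z\) of observations in the window is binomial \((n,p)\). Given \(Z\ge1\), the estimate is the mean of \(Z\) independent variables with mean \(A_bf(x)\) and variance \(\sigma_b^2(x)\). Hence
\[
R_n(b)=\int\big\{(1-q)(f-A_bf)^2+qf^2+\sigma_b^2\,E[Z^{-1}I_{\{Z>0\}}]\big\}\,d\mu .\tag{12}
\]
The last expectation is at most \(P[Z>0]\le np\), and also at most \(2E(Z+1)^{-1}\le2/(np)\). By the Cauchy-Schwarz inequality it is at least \((1-q)^2/(np)\ge\frac14\min(np,1/(np))\). With Jensen's inequality, these bounds give (1).

For (11), take any kernel and scale so that \(|\Theta|\le1\). Then
\[
p_t\,(\delta_{n,t}-A_tf)=\Big(\frac1n\sum_i\Theta_iW_i-p_tA_tf\Big)-\delta_{n,t}\Big(\frac1n\sum_iW_i-p_t\Big).
\]
Each bracket has mean zero and variance at most \(p_t/n\), and \(|\delta_{n,t}|\le1\). So \(E(\delta_{n,t}-A_tf)^2\le4/(np_t)\) at each \(x\). Now integrate and use (3). At most \(C(1+t^{-d})\) cubes meet the support of \(\mu\). Q.E.D.

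**Appendix 2. Bandwidths that are too small**

Under the hypotheses of Theorem 3, suppose \(\|f\|>0\). Then there are positive constants \(\nu_0,t_0,c,C\) with the following two properties. If \(nt^d\le\nu_0\), then \(L_n(t)\ge c\) surely. If \(nt^d>\nu_0\) and \(t\le t_0\), then
\[
P[L_n(t)\le c/(nt^d)]\le C\sqrt n\,\exp(-ct^{-d}).
\]

Proof: The estimate vanishes outside a set of Lebesgue measure at most \(Cnt^d\). Since \(f^2d\mu\) is absolutely continuous, \(L_n(t)\ge\|f\|^2/2\) when \(nt^d\) is small. This fixes \(\nu_0\).

Choose \(\sigma>0\) so that \(\Sigma=\{x:\operatorname{Var}(\Theta|X=x)\ge\sigma^2\}\) has positive probability. Write \(B(x,t)\) for the open ball. By Lebesgue's differentiation theorem there is a bounded set \(F\) of positive Lebesgue measure on which the density is at least \(c\) and, for all \(t\le t_0\),
\[
\mu(B(x,t))\le Ct^d,\qquad\mu(B(x,t/2)\cap\Sigma)\ge ct^d .
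\]

Replace the sample size by an independent Poisson variable of mean \(n\). It equals \(n\) with probability at least \(1/(3\sqrt n)\). It is therefore enough to prove the bound in the Poisson model, without the factor \(\sqrt n\).

Fix \(x\in F\) and put \(\nu=nt^d>\nu_0\). By the Paley-Zygmund and Markov inequalities, the following event has probability bounded away from zero: at least \(c\nu\) design points lie in \(B(x,t/2)\cap\Sigma\), and at most \(C\nu\) lie in \(B(x,t)\).

Condition on such a design. Every normalized weight is at most \(C/\nu\), and those of the points in \(B(x,t/2)\cap\Sigma\) are at least \(c/\nu\). So the estimate at \(x\) has conditional variance \(v\ge c/\nu\). Its fourth central moment is at most \(3v^2+Cv/\nu^2\le C'v^2\). Consequently its squared error \(Y\) satisfies \(EY\ge v\) and \(EY^2\le C(EY)^2\), conditionally on the design. The Paley-Zygmund inequality then shows that \(Y\ge c_1/\nu\) with unconditional probability at least \(c_2\), where \(c_1,c_2>0\) do not depend on \(x,n,t\).

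Let \(F'\) be the set of \(x\in F\) at which the squared error is at least \(c_1/\nu\). Its Lebesgue measure \(|F'|\) has mean at least \(c_2|F|\). Split \(|F'|\) into the contributions of the \(O(t^{-d})\) grid cubes of side \(t\) that meet \(F\). Each contribution lies in \([0,t^d]\), and those of cubes whose indices agree modulo 3 are independent. Hoeffding's inequality, applied to each of the \(3^d\) classes, shows that \(|F'|\ge c_2|F|/2\) except with probability \(C\exp(-ct^{-d})\). Since the density is bounded below on \(F\), the loss then exceeds a constant multiple of \(1/\nu\). Q.E.D.
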